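\documentclass[sigconf,nonacm]{acmart}

\setcopyright{none}
\usepackage{amsmath}
\usepackage{amsfonts}

\def\dq{\Delta Q}
\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Fi{\mathcal{J}}
\def\ed{($\epsilon$,$\delta$)}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Exact Cost of Bounding Arbitrary Noise in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bounded mechanism redraws its noise until the output is valid, and doing so can weaken its privacy.
For every noise with a positive continuous density $e^{-V}$, we find the exact guarantee that survives bounding to all convex domains in all dimensions.
If $V$ is convex with largest second derivative $L$, and the query has $\ell_2$ sensitivity $\dq$, then the bounded mechanism satisfies $\dq\sqrt{L}$-Gaussian differential privacy, and this is tight at every $\epsilon$.
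For every other noise, Laplace included, no {\ed} guarantee with $\delta<1$ survives.
Among noises of finite Fisher information, bounding is free for the Gaussian alone.
The proof rests on a new sharp inequality for log-concave measures, which removes strong convexity from the Gaussian analysis of the exponential mechanism.
\end{abstract}

\maketitle

\section{Introduction}\label{sc:intro}

Published statistics are expected to make sense.
Counts should be non-negative, subtotals should add up and distribution functions should increase.
Constraints like these confine the answer to a convex domain, and the noise added for differential privacy routinely pushes it outside.

One remedy is \emph{bounding}: the noise is conditioned on the output being valid, for instance by redrawing it.
Holohan, Antonatos, Braghin and Mac Aonghusa~\cite{HABM18} showed that this has a cost in privacy, and recalibrated the Laplace mechanism for a single answer in an interval.
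Under pure differential privacy the cost is never more than a doubling of $\epsilon$~\cite{MT07,GM20}.
Large releases, however, depend on {\ed} guarantees, under which the noise grows only as the square root of the number of answers.
There the cost can be far greater.

\begin{example}\label{eg:1}
Suppose $k$ counts are released, and that one person can change each by at most $1$.
With Laplace noise of scale $\sqrt{k}$, the total variation distance between neighbouring outputs is at most about $0.38$ for large $k$.

Now suppose the counts measure the same quantity, and we condition on their agreeing.
The common output has density proportional to $e^{-\sqrt{k}|x-q|}$, where $q$ is the true count.
The distance becomes $1-e^{-\sqrt{k}/2}$, which exceeds $0.9999$ when $k=400$.
\end{example}

It is known that Gaussian noise does not fail in this way.
This follows from a theorem of Gopi, Lee and Liu~\cite{GLL22}, which needs a strongly log-concave density and so excludes any noise with exponential tails.
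Yet the tails are not what goes wrong in Example~\ref{eg:1}.

\begin{example}\label{eg:2}
Replace the Laplace noise by logistic noise of scale $\sqrt{k/2}$.
This also has exponential tails, and its variance is smaller ($\pi^2k/6$ against $2k$).
By Theorem~\ref{th:main} below, the distance stays below $0.39$ for every $k$ and under \emph{every} convex constraint.
\end{example}

In this paper we determine which noises can be bounded safely, and at exactly what cost (Section~\ref{sc:bounded}).
Over many answers, the privacy of unbounded noise with density $e^{-V}$ is governed by its Fisher information, the \emph{mean} of $V''$.
We show that bounding replaces this by the \emph{supremum} of $V''$ when $V$ is convex, and removes all protection in the worst case when it is not.
The optimal noise scale then has a formula that involves neither the domain nor its dimension (Section~\ref{sc:calc}).

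The main step is Theorem~\ref{th:compare}, a Gaussian comparison with constant $1$ that holds for every log-concave measure.
It also contains the privacy theorems for the regularised exponential mechanism in~\cite{GLL22,GLLST23} as special cases.

The longer proofs are outlined in the text and given in full in the Appendix.

\section{Preliminaries}

A \emph{noise} is a probability density $e^{-V}$ on $\R^d$, where $V:\R^d\to\R$ is continuous.
We fix any norm $\|\cdot\|$ on $\R^d$.
A query $Q$ returns $k$ blocks $q=(q_1,\dots,q_k)$ in a public convex domain $D\subseteq(\R^d)^k$, and we write
$$\|q\|^2=\sum_{i=1}^k\|q_i\|^2,\qquad V_k(q)=\sum_{i=1}^kV(q_i).$$
The sensitivity $\dq$ is the largest value of $\|q-q'\|$ over the answers on neighbouring databases.
The unbounded mechanism $Y_q$ has density $e^{-V_k(x-q)}$.
Thus $d=1$ gives independent noise and $\ell_2$ sensitivity, while $k=1$ gives arbitrary correlated noise and an arbitrary norm.
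A \emph{convex body} is a compact convex set with non-empty interior.

For $\epsilon\ge0$, the \emph{privacy profile} of two random variables is
$$\delta_\epsilon(X,X')=\sup_A\big(\Prob(X\in A)-e^\epsilon\,\Prob(X'\in A)\big).$$
A mechanism $\{X_q\mid q\in D\}$ satisfies {\ed}-differential privacy if $\delta_\epsilon(X_q,X_{q'})\le\delta$ whenever $\|q-q'\|\le\dq$.
The profile is continuous in total variation and does not increase on passing to marginals.

Let $Z$ be a standard Gaussian with density $\varphi$ and distribution function $\Phi$, and put
$$I(p)=\varphi(\Phi^{-1}(p)),\qquad \Psi(t)=\E(Z+t)_+.$$
A mechanism satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP)~\cite{DRS22} if $\Phi^{-1}(\Prob(X_q\in A))$ changes by at most $\mu$ between neighbours, for every $A$.
Its profile is then at most that of the Gaussian mechanism~\cite{BW18},
$$G_\mu(\epsilon)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).$$
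This is continuous and strictly increasing in $\mu$, from $G_0=0$ to $G_\infty=1$.

\section{Bounded Mechanisms}\label{sc:bounded}

We extend the definition in~\cite{HABM18} to general noises and domains.

\begin{definition}[Bounded Mechanism]\label{df:bounded}
The \emph{bounded mechanism} $W_q$ has density
$$f_{W_q}(x)=\frac1{C_q}\,e^{-V_k(x-q)},\qquad x\in D,$$
with respect to Lebesgue measure on the affine hull of $D$, where $C_q$ is the normalisation constant.
\end{definition}

\textbf{Remark 1:} If $D$ has an interior, $W_q$ is obtained by redrawing $Y_q$ until it lies in $D$ and releasing only the accepted value.
Domains of lower dimension describe equality constraints.

\textbf{Remark 2:} The constant $C_q$ is finite if $D$ is bounded.
It is also finite if $V$ is convex, since $V$ then grows at least linearly.
We need no other case.

The cost of bounding turns out to depend on a single number.

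\begin{definition}[Curvature]
The \emph{curvature} of a noise is
$$L=\sup_{x,\;h\ne0}\frac{V(x+h)+V(x-h)-2V(x)}{\|h\|^2}$$
if $V$ is convex, and $L=\infty$ otherwise.
\end{definition}

For a smooth convex $V$ on the line, $L=\sup V''$.
The corner of the Laplace density gives it $L=\infty$.

\subsection{Preliminary Results}

A convex function supplies its own notion of distance through its Bregman divergence.

\begin{definition}\label{df:lip}
Let $F$ be convex on an open convex set $\Omega\subseteq\R^N$.
A function $s:\Omega\to\R$ is \emph{$F$-Lipschitz} if for each $y\in\Omega$ there is a vector $\xi(y)$ such that, for all $x\in\Omega$,
\begin{equation}\label{eq:lip}
\tfrac12\big(s(x)-s(y)\big)^2\le F(x)-F(y)-\langle\xi(y),x-y\rangle.
\end{equation}
\end{definition}

Such an $s$ is continuous.
Where $F$ is differentiable we have $\xi=\nabla F$, and we denote the right side of (\ref{eq:lip}) by $B_F(x,y)$.
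The property is preserved when a convex function is added to $F$, and when $F$ and $s$ are composed with the same affine map.

Our first lemma is the standard co-coercivity estimate (see~\cite[Theorem~2.1.5]{Nes04}).

\begin{lemma}\label{lm:score}
If $L<\infty$, then $V_k$ is differentiable and, for each $v\ne0$, the function $\langle\nabla V_k,v\rangle/(\sqrt L\|v\|)$ is $V_k$-Lipschitz.
\end{lemma}

\begin{proof}
Let $\mu=\sqrt L\|v\|$.
The function $t\mapsto V_k(x+tv)$ is convex, and becomes concave when $\mu^2t^2/2$ is subtracted.
It is therefore differentiable, and hence so is the convex function $V_k$.
With $s=\langle\nabla V_k,v\rangle$,
\begin{align*}
V_k(y)+\langle\nabla V_k(y),x+tv-y\rangle&\le V_k(x+tv)\\
&\le V_k(x)+ts(x)+\tfrac12\mu^2t^2.
\end{align*}
Choosing $t=(s(y)-s(x))/\mu^2$ gives the result.
\end{proof}

The next theorem says that a centred $F$-Lipschitz function is dominated by $Z$ in convex order.
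It assumes neither strong convexity nor smoothness.

\begin{theorem}[Gaussian Comparison]\label{th:compare}
Let $\nu$ be a probability measure on $\Omega$ with density proportional to $e^{-F}$, where $F$ is convex, and let $s$ be $F$-Lipschitz.
Then, for all $t\in\R$ and all measurable $A$,
\begin{align}
\E_\nu(s-t)_+&\le\Psi(\E_\nu s-t),\label{eq:cx}\\
|\Cov_\nu(s,\one_A)|&\le I(\nu(A)).\label{eq:cov}
\end{align}
\end{theorem}

\begin{proof}
We sketch the argument, which is carried out in Section~\ref{sc:a:compare}.
The two inequalities are equivalent, and localisation reduces them to the line.
If (\ref{eq:cov}) fails there, we take the level set $\{s>s_0\}$ for which it fails by the largest factor.
Then $|s-s_0|$ is larger on average than its Gaussian counterpart, on both sides of the level and at every depth.
On each side, a differential inequality for the map transporting a Gaussian tail to $\nu$ turns this into a strict bound on $F'$ at the points where $s=s_0$.
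The bounds from the two sides contradict each other.
\end{proof}

\textbf{Remark 3:} Equality holds for $F(x)=x^2/2$, $s(x)=x$ and half-lines $A$.
The stronger comparison of tail probabilities used in~\cite{GLL22} is false here.
Indeed, let $F$ be the Huber function, with $F'(x)=\max(-\tau,\min(x,\tau))$, and let $s=F'$.
Near its median the density of $s$ is at most $\tau/2$, whereas Gaussian isoperimetry would require at least $\varphi(0)$.

For lower bounds we spread a shift $v\in\R^d$ over $k$ blocks, and allow any number of further blocks that do not move:
$$v^{(k)}=\big(v/\sqrt k,\dots,v/\sqrt k,0,\dots,0\big),\qquad\|v^{(k)}\|=\|v\|.$$
Let $\delta_\epsilon^k(v)$ be the supremum of $\delta_\epsilon(W_0,W_{v^{(k)}})$ over the number of further blocks and over convex bodies $D$ containing $0$ and $v^{(k)}$.

\begin{lemma}\label{lm:lower}
Let $v\ne0$ and $\epsilon\ge0$.
\begin{enumerate}
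\item[(i)] If $V$ is convex, $x\in\R^d$, $h>0$ and
$$\Lambda=\frac{V(x+hv)+V(x-hv)-2V(x)}{h^2},$$
then $\liminf_{k\to\infty}\delta^k_\epsilon(v)\ge G_{\sqrt\Lambda}(\epsilon)$.
\item[(ii)] If $V$ is not convex, then $\lim_{k\to\infty}\delta^k_\epsilon(v)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The details are in Section~\ref{sc:a:lower}.
Convex bodies can imitate any segment with an exponential weight.
For (i), we use this to hold the noise where $V$ is most curved, and obtain a Gaussian limit.
For (ii), the further blocks drive the mass to the two ends of the segment, and the shift decides which end is chosen.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let a noise have curvature $L\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $L<\infty$, the bounded mechanism satisfies $\dq\sqrt L$-GDP for every $k$ and every convex domain $D$.
\item[(ii)] For every $\epsilon\ge0$ and $\dq>0$,
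\begin{equation}\label{eq:main}
\sup\delta_\epsilon(W_q,W_{q'})=G_{\dq\sqrt L}(\epsilon),
\end{equation}
where the supremum is over all $k$, all convex bodies $D$ and all $q,q'\in D$ with $\|q-q'\|\le\dq$.
In particular, it equals $1$ when $L=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Identify the affine hull of $D$ with $\R^N$, and let $\Omega$ be the relative interior of $D$.
Put $v=q'-q\ne0$ and $\mu=\sqrt L\|v\|$.
For $\theta\in[0,1]$ let
$$F_\theta(x)=V_k(x-q-\theta v),\qquad s_\theta=-\partial_\theta F_\theta,$$
and let $\nu_\theta$ have density proportional to $e^{-F_\theta}$ on $\Omega$.
By Lemma~\ref{lm:score}, $s_\theta/\mu$ is $F_\theta$-Lipschitz.

Fix $A$ and let $p(\theta)=\nu_\theta(A)$.
The measures $\nu_\theta$ have the same null sets, so we may assume $0<p<1$.
Since $V_k$ grows at least linearly and $\nabla V_k$ at most linearly, we may differentiate under the integral.
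Theorem~\ref{th:compare} gives
$$|p'(\theta)|=|\Cov_{\nu_\theta}(s_\theta,\one_A)|\le\mu\,I(p(\theta)).$$
As $(\Phi^{-1})'=1/I$, it follows that $|\Phi^{-1}(p(1))-\Phi^{-1}(p(0))|\le\mu$.

(ii) The upper bound is (i), or is trivial if $L=\infty$.
For the lower bound apply Lemma~\ref{lm:lower} with $\|v\|=\dq$.
When $V$ is convex, the supremum of $\Lambda$ over $x$, $h$ and such $v$ is $L\,\dq^2$.
\end{proof}

We say that bounding is \emph{free} if $\delta_\epsilon(W_q,W_{q'})\le\delta_\epsilon(Y_q,Y_{q'})$ for all $\epsilon$ and $k$, all convex bodies $D$ and all $q,q'\in D$.
We say that a noise has \emph{finite Fisher information} if $V$ is locally Lipschitz and $\Fi=\E[\nabla V\,\nabla V^{\top}]$ is finite.
In that case the shifts of the noise are differentiable in quadratic mean.
By local asymptotic normality~\cite[Theorem~7.2]{vdV98}, the log-likelihood ratio of $Y_{v^{(k)}}$ to $Y_0$ converges in law under $Y_0$ to $\mu Z-\mu^2/2$, with $\mu^2=v^\top\Fi v$.
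The profile is the mean of a bounded continuous function of this ratio, so
\begin{equation}\label{eq:lan}
\lim_{k\to\infty}\delta_\epsilon(Y_0,Y_{v^{(k)}})=G_{\sqrt{v^\top\Fi v}}(\epsilon).
\end{equation}

\begin{theorem}\label{th:free}
For a noise of finite Fisher information, bounding is free if and only if the noise is Gaussian.
\end{theorem}

\begin{proof}
For Gaussian noise with covariance $\Sigma$, take $\|h\|^2=h^\top\Sigma^{-1}h$.
Then $L=1$ and $\delta_\epsilon(Y_q,Y_{q'})=G_{\|q-q'\|}(\epsilon)$, so Theorem~\ref{th:main}(i) applies.
This direction also follows from~\cite{GLL22}.

Conversely, suppose bounding is free, and compare Lemma~\ref{lm:lower} with (\ref{eq:lan}).
Part (ii) shows that $V$ is convex.
Part (i) shows that $\Lambda\le v^\top\Fi v$ for all $x$, $h$ and $v$.
Hence $\nabla V$ is Lipschitz and $\nabla^2V\preceq\Fi$ almost everywhere.
Integration by parts gives $\E\nabla^2V=\Fi$, so $\nabla^2V=\Fi$ almost everywhere and $V$ is quadratic.
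\end{proof}

\textbf{Discussion:}
Apart from differentiation under the integral, the proof of Theorem~\ref{th:main}(i) uses only that $\partial_\theta F_\theta/\mu$ is $F_\theta$-Lipschitz.
It therefore covers other exponential mechanisms on a convex body.

First, let $F_0$ and $F_1$ be $\lambda$-strongly convex in some norm, and let $F_1-F_0$ be $\gamma$-Lipschitz in that norm.
The path $(1-\theta)F_0+\theta F_1$ meets the condition with $\mu=\gamma/\sqrt\lambda$.
This recovers the privacy theorems of~\cite{GLL22,GLLST23}.

Second, consider drawing regression coefficients $w$ from a density proportional to
$$\exp\Big(-U(w)-\sum_iV\big(\langle a_i,w\rangle-y_i\big)\Big),$$
where $U$ is convex, $V$ has curvature $L<\infty$, the features $a_i$ are public and the responses $y$ are private.
Interpolating between $y$ and $y'$ gives $\mu=\sqrt L\|y-y'\|_2$.
One posterior sample from Huber regression therefore satisfies GDP with no regularisation and no bound on the features.

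\section{Calculating \lowercase{\texorpdfstring{$b$}{b}}}\label{sc:calc}

Multiplying the noise by a scale $b>0$ divides its curvature by $b^2$.
Given $\epsilon\ge0$ and $0<\delta<1$, let $\mu^*$ be the unique solution of $G_{\mu^*}(\epsilon)=\delta$, which can be found by bisection.
The following is immediate from (\ref{eq:main}).

\begin{corollary}[Optimal Scale]\label{cr:scale}
The bounded mechanism with scale $b$ satisfies {\ed}-differential privacy for every $k$ and every convex body if and only if
$$b\ge b^*=\frac{\dq\sqrt L}{\mu^*}.$$
If $L=\infty$, no scale suffices.
\end{corollary}

No normalisation constant has to be evaluated.
For $d=1$, equation (\ref{eq:lan}) shows that the unbounded mechanism needs scale $\dq\sqrt\Fi/\mu^*$ when the shift is spread over many answers.
Bounding multiplies this by $\sqrt{L/\Fi}$, which is listed in Table~\ref{tb:cost}.

\begin{table}[h]
\caption{\label{tb:cost}The cost of bounding common noises. Additive constants in $V$ are omitted.}
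\begin{tabular}{llccc}
\hline
Noise & $V(x)$ & $\Fi$ & $L$ & $\sqrt{L/\Fi}$\\
\hline
Gaussian & $x^2/2$ & $1$ & $1$ & $1$\\
Logistic & $2\log\cosh(x/2)$ & $1/3$ & $1/2$ & $\sqrt{3/2}$\\
Hyperbolic secant & $\log\cosh x$ & $1/2$ & $1$ & $\sqrt2$\\
Laplace & $|x|$ & $1$ & $\infty$ & $\infty$\\
Cauchy & $\log(1+x^2)$ & $1/2$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

The generalised Gaussian noises $V(x)=|x|^p$ have $L=\infty$ for every $p\ne2$.
Logistic noise has $|V'|\le1$, so its bounded mechanism also satisfies pure $(2\Delta_1/b)$-differential privacy, where $\Delta_1$ is the $\ell_1$ sensitivity~\cite{MT07}.
It can therefore replace Laplace noise when both kinds of guarantee are wanted.

\section{Related Work}\label{sc:related}

The bounded Laplace mechanism on an interval was calibrated in~\cite{HABM18}, which is the starting point of this paper.
Its approach was carried over to Gaussian noise on boxes, under pure differential privacy, in~\cite{CH22}.
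In~\cite{FSLC23}, bounding Gaussian noise to an interval was shown to preserve its R\'enyi guarantee.
Conditioning was proposed in~\cite{GM20} as a way to impose census invariants, at a cost of at most twice the pure privacy budget.

The closest results are those of~\cite{GLL22,GLLST23}, which prove GDP for a strongly convex potential under a Lipschitz perturbation.
For a $\lambda$-strongly convex $V$ they give the parameter $\dq L/\sqrt\lambda$.
This exceeds the exact value by the factor $\sqrt{L/\lambda}$, and gives nothing when $\lambda=0$.
We follow~\cite{GLLST23} in applying the localisation lemma of~\cite{LS93} to privacy.
The one-dimensional problem that remains is the new part of our proof.

Unbounded log-concave noise was calibrated in~\cite{Vin22}.
Gaussian limits such as (\ref{eq:lan}) are familiar from~\cite{DRS22}, and the asymptotic optimality of Gaussian noise among unbounded spherical noises is studied in~\cite{WBP26}.
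R\'enyi bounds between shifts of an unbounded log-smooth density appear in~\cite{AC24}.

For Lipschitz functions of strongly log-concave measures, Gaussian comparisons are classical; see~\cite{Caf00,Har04}.
For general log-concave measures, a transport inequality with Bregman cost was proved in~\cite{BL00}; see also~\cite{CE17}.
It implies that $F$-Lipschitz functions are sub-Gaussian, which is enough for a R\'enyi version of Theorem~\ref{th:main}(i).
However, sub-Gaussianity yields domination in convex order only up to a constant factor~\cite{vH25}, so it does not give the exact profile (\ref{eq:main}).

\section{Conclusion}

We have determined the worst-case privacy profile of the bounded mechanism over convex domains, for every noise with a positive continuous density.
It is exactly Gaussian when the noise is log-concave with bounded curvature, and is trivial otherwise.
A curator who uses noise of the first kind can impose any public convex constraints without repeating the privacy analysis.

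Our lower bounds range over all domains and dimensions, so a particular domain may allow a smaller scale than $b^*$.
Discrete noise and non-convex domains are not covered.

\appendix

\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Theorem~\ref{th:compare}}\label{sc:a:compare}

The function $s$ is $\nu$-integrable by (\ref{eq:lip}), because $F$ and $|x|$ are.
Both $-s$ and $s$ plus a constant are again $F$-Lipschitz.

We first check that (\ref{eq:cx}) and (\ref{eq:cov}) are equivalent.
Assume $\E_\nu s=0$, let $p=\nu(A)\in(0,1)$ and let $z=\Phi^{-1}(1-p)$; the cases $p=0,1$ are trivial.
We have
$$I(p)-tp=\E\big[(Z-t)\one_{Z>z}\big]\le\Psi(-t),$$
with equality at $t=z$.
Taking $A=\{s>t\}$ shows that (\ref{eq:cov}) implies (\ref{eq:cx}).
Conversely, (\ref{eq:cx}) gives $\E_\nu[s\one_A]\le\E_\nu(s-z)_++zp\le I(p)$, and we apply this to $s$ and $-s$.

\subsubsection*{The smooth case on an interval}

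Let $F$ be smooth and convex on $[l,u]$, normalised so that $f=e^{-F}$ is the density of $\nu$.
Let $s$ be a non-constant $F$-Lipschitz polynomial with $\E_\nu s=0$.
The law of $s$ has no atoms, and its quantile function $\sigma$ is continuous.
Put
$$K(w)=\int_w^1\sigma=\max_{\nu(A)=1-w}\int_As\,d\nu.$$
Since $I(1-w)=I(w)=\int_w^1\Phi^{-1}$, we must show that $K\le I$.

Suppose instead that $\kappa=\sup_{(0,1)}K/I>1$.
As $s$ is bounded, $K/I\to0$ at $0$ and $1$, so the supremum is attained at some $w_0=\Phi(a)$.
Replacing $s$ by $-s$ if necessary, we assume $a\ge0$.
From $K'(w_0)=\kappa I'(w_0)$ we get $s_0:=\sigma(w_0)=\kappa a$.
Define
$$r=|s-s_0|,\quad S_\pm=\{\pm(s-s_0)>0\},\quad P_\pm=\nu(S_\pm)=\Phi(\mp a).$$

If $E\subseteq S_\pm$ and $\nu(E)=\int_0^t\varphi(\tau\pm a)\,d\tau$, then
\begin{equation}\label{eq:depth}
\int_Er\,d\nu\ge\kappa\int_0^t\tau\,\varphi(\tau\pm a)\,d\tau.
\end{equation}
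To see this, let $w=\Phi(a\pm t)$.
For either sign, the left side is at least the oriented integral
\begin{align*}
\int_{w_0}^w(\sigma-s_0)&=K(w_0)-K(w)-\kappa a(w-w_0)\\
&\ge\kappa\int_{w_0}^w(\Phi^{-1}-a),
\end{align*}
and the last expression is the right side of (\ref{eq:depth}).

Let $c=F'/f=(e^F)'$, which is non-decreasing because $e^F$ is convex.
A \emph{right arm} is a finite union of disjoint intervals $(\alpha_1,\beta_1),\dots,(\alpha_n,\beta_n)$, listed from left to right, with $s(\alpha_i)=s_0$ for every $i$.
Its \emph{slope} is $c(\alpha_1)$.
A \emph{left arm} is the mirror image: $s(\beta_i)=s_0$ for every $i$, and the slope is $-c(\beta_n)$.
The \emph{mass} of an arm is its $\nu$-measure.
We ignore finite sets throughout.

The intervals of an arm can be joined into one.

\begin{lemma}\label{lm:glue}
For each arm there are a continuous, convex, piecewise smooth function $H$ on an interval $[0,\ell]$, and a bijection $T$ from this interval to the arm, with the following properties.
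We have $H(0)=0$, and $H'(0)$ is the slope of the arm.
The map $T$ carries $e^{-H(x)}dx$ to the restriction of $\nu$ to the arm, and
\begin{equation}\label{eq:anchor}
\tfrac12\,r(T(x))^2\le xH'(x)-H(x).
\end{equation}
\end{lemma}

\begin{proof}
By reflection it is enough to treat a right arm.
Start from $x_1=0$ and $H(0)=0$.
Given $x_i$ and $H(x_i)$, let
$$\lambda_i=\frac{e^{-H(x_i)}}{f(\alpha_i)},\qquad x_{i+1}=x_i+\frac{\beta_i-\alpha_i}{\lambda_i},$$
and on $[x_i,x_{i+1}]$ set
$$T(x)=\alpha_i+\lambda_i(x-x_i),\qquad e^{-H(x)}=\lambda_if(T(x)).$$
Then $H$ is continuous, it is convex on each piece, and $T$ preserves measure.
Moreover $H'(x)=c(T(x))e^{-H(x)}$.
So $H'(0)=c(\alpha_1)$, and $H'$ can only jump upwards at the points $x_i$.
Hence $H$ is convex.

For $x$ in the $i$th piece, $s(\alpha_i)=s_0$ gives
$$\tfrac12\,r(T(x))^2\le B_F(\alpha_i,T(x))=B_H(x_i,x)\le B_H(0,x),$$
since $B_H(\cdot,x)$ is non-increasing on $[0,x]$.
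This is (\ref{eq:anchor}).
\end{proof}

The following lemma is the core of the proof.

\begin{lemma}\label{lm:arms}
Fix a sign.
If $S_\pm$ is partitioned into finitely many arms with masses $m_j>0$ and slopes $c_j$, then
$$\sum_jm_j^2c_j<\pm\frac{aP_\pm^2}{\varphi(a)}.$$
\end{lemma}

\begin{proof}
Write $a'=\pm a$ and $P=P_\pm$.
Then $g(t)=\varphi(t+a')/P$ is a probability density on $[0,\infty)$, with $g'=-(a'+t)g$.

Consider one arm, dropping the index $j$, and take $H$ and $T$ from Lemma~\ref{lm:glue}.
Define $X:[0,\infty)\to[0,\ell)$ by
$$\int_0^{X(t)}e^{-H}=m\int_0^tg.$$
Then $X'=mg\,e^{H(X)}$ is positive, continuous and piecewise smooth.
Set
$$\zeta(t)=\log\frac{X(t)}{tX'(0)},\qquad y(t)=1-\frac{X(t)}{tX'(t)}.$$
Both functions extend smoothly to $t=0$, where they vanish.
The function $\zeta$ is $C^1$, the function $y$ is continuous and piecewise smooth, and
\begin{equation}\label{eq:y}
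y<1,\qquad y\le\frac y{1-y}=t\zeta'.
\end{equation}

From the formula for $X'$,
\begin{align}
H(X)&=a't+\tfrac12t^2+\zeta-\log(1-y),\nonumber\\
H'(X)X'&=a'+t+X''/X'.\label{eq:hprime}
\end{align}
Since $X/X'=t(1-y)$ and $XX''/X'^2=1-(X/X')'=(ty)'$, we obtain
\begin{align*}
XH'(X)-H(X)-\tfrac12t^2&=t\,\frac{(gy)'}g-\zeta+y+\log(1-y)\\
&\le t\,\frac{(gy)'}g-\zeta.
\end{align*}
Let $\rho(t)=r(T(X(t)))$.
Using $t(\rho-t)\le\frac12(\rho^2-t^2)$ and (\ref{eq:anchor}), we find
\begin{equation}\label{eq:diff}
(\rho-t)\,g\le(gy)'-\frac{g\zeta}t.
\end{equation}

Now integrate (\ref{eq:diff}) over $[0,t]$ and average over the arms with weights $m_j/P$, writing $\bar y$ and $\bar\zeta$ for the averages.
The set $E=\bigcup_jT_j([0,X_j(t)])$ has measure $P\int_0^tg$, so (\ref{eq:depth}) gives
$$\sum_j\frac{m_j}P\int_0^t\rho_jg=\frac1P\int_Er\,d\nu\ge\kappa\int_0^t\tau g(\tau)\,d\tau.$$
With (\ref{eq:y}), it follows that for all $t>0$,
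\begin{multline}\label{eq:key}
(\kappa-1)\int_0^t\tau g(\tau)\,d\tau+\int_0^t\frac{g(\tau)\bar\zeta(\tau)}\tau\,d\tau\\
\le g(t)\bar y(t)\le g(t)\min\big(1,\,t\bar\zeta'(t)\big).
\end{multline}

Suppose that $\bar\zeta'(0)\ge0$.
We claim that $\bar\zeta(t)>0$ for small $t>0$.
This is clear if $\bar\zeta'(0)>0$.
Otherwise $\bar\zeta(t)=\beta t^2+O(t^3)$ and $\bar\zeta'(t)=2\beta t+O(t^2)$.
The terms of order $t^2$ in (\ref{eq:key}) then give $\frac12(\kappa-1)+\frac12\beta\le2\beta$, so $\beta>0$.

By (\ref{eq:key}), $\bar\zeta'(t)>0$ for as long as $\bar\zeta\ge0$ on $[0,t]$.
Hence $\bar\zeta>0$ on all of $(0,\infty)$.
But then (\ref{eq:key}) gives $(\kappa-1)\int_0^t\tau g(\tau)\,d\tau\le g(t)$ for all $t$, which is false as $t\to\infty$.

Therefore $\bar\zeta'(0)<0$.
By (\ref{eq:hprime}) at $t=0$,
$$2\zeta_j'(0)=\frac{X_j''(0)}{X_j'(0)}=\frac{c_jm_j\varphi(a)}P-a'.$$
Averaging with weights $m_j/P$ completes the proof.
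\end{proof}

We can now reach a contradiction.
Let $x^*$ minimise $F$ on $[l,u]$.
Any component of $S_-$ that does not contain $x^*$ is an arm pointing away from $x^*$, and its slope is non-negative.
If this accounted for all of $S_-$, Lemma~\ref{lm:arms} would give $0<-aP_-^2/\varphi(a)$, contrary to $a\ge0$.
So $x^*$ lies in a component of $S_-$, with endpoints $\alpha<\beta$ and mass $m_0\le P_-$.

Let $p_1$ and $p_2$ be the masses of $S_+\cap[l,\alpha]$ and $S_+\cap[\beta,u]$, so that $p_1+p_2=P_+$.
If $p_1>0$, then $s(\alpha)=s_0$ and the first set is a left arm of slope at least $-c(\alpha)$.
If $p_2>0$, then $s(\beta)=s_0$ and the second set is a right arm of slope at least $c(\beta)$.
Lemma~\ref{lm:arms} for $S_+$ gives
\begin{equation}\label{eq:plus}
\Theta:=p_2^2\,c(\beta)-p_1^2\,c(\alpha)<\frac{aP_+^2}{\varphi(a)}.
\end{equation}

Next cut $(\alpha,\beta)$ into a left part of mass $m_0p_1/P_+$ and a right part of mass $m_0p_2/P_+$, discarding a part of mass zero.
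The first is a right arm of slope $c(\alpha)$, and the second is a left arm of slope $-c(\beta)$.
The other components of $S_-$ have non-negative slopes, so Lemma~\ref{lm:arms} for $S_-$ gives
$$-\frac{m_0^2}{P_+^2}\,\Theta<-\frac{aP_-^2}{\varphi(a)}\le-\frac{am_0^2}{\varphi(a)}.$$
This contradicts (\ref{eq:plus}).
Hence $K\le I$, and the theorem holds in the smooth case.

\subsubsection*{The general case on an interval}

We prove (\ref{eq:cx}) by approximation.
By dominated convergence we may restrict $\nu$ to a compact interval $[l,u]\subset\Omega$.
There, (\ref{eq:cx}) is preserved under uniform convergence of $F$ and $s$.

Convolve $F$ and $s$ with the same smooth probability density of small support.
As $\xi=F'$ almost everywhere, Jensen's inequality shows that (\ref{eq:lip}) is preserved.
So we may assume that $F$ and $s$ are smooth on $[l,u]$.
Given $\eta>0$, choose a non-constant polynomial $\tilde s$ with $|\tilde s-s|\le\eta$ and $|\tilde s'-s'|\le\eta$.
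By the Cauchy--Schwarz inequality,
$$\big(\tilde s(x)-\tilde s(y)\big)^2\le(1+\eta)\Big(\big(s(x)-s(y)\big)^2+\eta(x-y)^2\Big).$$
Thus $\tilde s/\sqrt{1+\eta}$ is $(F+\eta x^2/2)$-Lipschitz.
The smooth case applies, and we let $\eta\to0$.

\subsubsection*{Higher dimensions}

We use the localisation lemma of Lov\'asz and Simonovits.

\begin{lemma}[{\cite[Lemma~2.5]{LS93}}]\label{lm:ls}
Let $g_1,g_2$ be lower semicontinuous integrable functions on $\R^N$ with positive integrals.
Then there are points $x_0,x_1$ and an affine function $\omega:[0,1]\to[0,\infty)$ such that, with $x_\tau=(1-\tau)x_0+\tau x_1$,
$$\int_0^1\omega(\tau)^{N-1}g_i(x_\tau)\,d\tau>0,\qquad i=1,2.$$
\end{lemma}

\begin{proof}[Proof (Theorem~\ref{th:compare})]
Suppose (\ref{eq:cx}) fails.
After adding a constant to $s$, it fails at $t=0$.
Choose $m$ with $\E_\nu s<m$ and $\E_\nu s_+>\Psi(m)$.

Exhaust $\Omega$ by increasing open convex sets $\Omega_j$ with compact closures in $\Omega$.
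The functions $\chi_j=\min(1,j\dist(\cdot,\R^N\setminus\Omega_j))$ are continuous and log-concave, and increase to $\one_\Omega$.
For large $j$, the functions
$$g_1=(m-s)\chi_je^{-F},\qquad g_2=(s_+-\Psi(m))\chi_je^{-F}$$
are continuous and compactly supported, and have positive integrals.

Apply Lemma~\ref{lm:ls}, and let $\nu'$ have density proportional to $\omega(\tau)^{N-1}\chi_j(x_\tau)e^{-F(x_\tau)}$ on the open subinterval of $(0,1)$ where this is positive.
Its potential is $F(x_\tau)$ plus a convex function, so $s(x_\tau)$ satisfies Definition~\ref{df:lip} for it.
But $\E_{\nu'}s_+>\Psi(m)>\Psi(\E_{\nu'}s)$, which contradicts the case of an interval.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:lower}}\label{sc:a:lower}

We first show that convex bodies can imitate weighted segments.
This uses the classical representation of a log-concave function as a limit of marginals of convex bodies.

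\begin{lemma}\label{lm:segment}
Let $q,q',x^0,n\in(\R^d)^k$ with $n\ne0$, let $\lambda\in\R$, and let $t_0<t_1$.
Let $T_q$ have density proportional to
$$\exp\big(\lambda t-V_k(x^0+tn-q)\big),\qquad t\in[t_0,t_1],$$
and likewise for $T_{q'}$.
For each $\eta>0$ there are an integer $M$ and a convex body $D\subset(\R^d)^{k+M}$ containing $(q,0)$ and $(q',0)$ such that
$$\delta_\epsilon(W_{(q,0)},W_{(q',0)})\ge\delta_\epsilon(T_q,T_{q'})-\eta.$$
\end{lemma}

\begin{proof}
Write $x=x^0+tn+w$ with $w\perp n$, and let $\mathcal K$ be the cylinder $\{t_0\le t\le t_1,\ |w|\le h\}$.
Let $\mathcal B$ be a closed ball containing $\mathcal K$, $q$ and $q'$.
Put $U(x)=C-\lambda t+j\dist(x,\mathcal K)$, with $C$ chosen so that $U\ge0$ on $\mathcal B$.
For $dM>\max_{\mathcal B}U$ and $\gamma>0$, the set
$$D=\Big\{(x,z)\in\mathcal B\times\R^{dM}:\|z\|_\infty\le\gamma\Big(1-\frac{U(x)}{dM}\Big)\Big\}$$
is a convex body containing $(q,0)$ and $(q',0)$.

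We take four limits in turn, each in total variation.
As $\gamma\to0$, the $x$-marginal of $W_{(q,0)}$ tends to the density proportional to $e^{-V_k(x-q)}(1-U(x)/(dM))^{dM}$ on $\mathcal B$.
As $M\to\infty$, the second factor becomes $e^{-U(x)}$.
As $j\to\infty$, we obtain the density proportional to $e^{\lambda t-V_k(x-q)}$ on $\mathcal K$.
As $h\to0$, its $t$-marginal tends to $T_q$, by continuity of $V$.
The same limits hold for $q'$, and the result follows.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{lm:lower}(i))]
We may assume $\Lambda>0$.
Let $u(t)=V(x+tv)$, and let $u'$ be its right derivative.
The mean of $(u'(t+h)-u'(t))/h$ over $t\in[-h,0]$ is $\Lambda$, and $u$ is differentiable outside a countable set.
After moving $x$ along the line, we may therefore assume that $u$ is differentiable at $0$ and $h$, and that
$$\Lambda'=\frac{u'(h)-u'(0)}h\ge\Lambda.$$

Apply Lemma~\ref{lm:segment} with $q=0$, $q'=(v/\sqrt k,\dots,v/\sqrt k)$, and the segment whose $i$th block is $x+(ih/k+t/\sqrt k)v$, for $|t|\le R$.
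Along this segment the potentials for $q$ and $q'$ are $\Gamma(t)$ and $\Gamma(t-1)$, where
$$\Gamma(t)=\sum_{i=1}^ku\Big(\frac{ih}k+\frac t{\sqrt k}\Big).$$
Since $u'$ is monotone, comparing the sum with an integral gives, uniformly for $|t|\le R+1$,
\begin{align*}
\Gamma'(t)&=\frac{\sqrt k}h\Big(u\Big(h+\frac t{\sqrt k}\Big)-u\Big(\frac t{\sqrt k}\Big)\Big)+O(k^{-1/2})\\
&=\lambda_k+\Lambda't+o(1),
\end{align*}
where $\lambda_k=\sqrt k\,(u(h)-u(0))/h$.

Take $\lambda=\lambda_k$.
As $k\to\infty$, the laws of $T_q$ and $T_{q'}$ converge in total variation to Gaussians of variance $1/\Lambda'$ and means $0$ and $1$, conditioned on $[-R,R]$.
As $R\to\infty$, their profile tends to $G_{\sqrt{\Lambda'}}(\epsilon)\ge G_{\sqrt\Lambda}(\epsilon)$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{lm:lower}(ii))]
The function $V$ exceeds one of its chords somewhere.
Taking a maximal interval on which it does so, we find $z_0\ne z_1$ such that
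$$\psi(t)=V\big((1-t)z_0+tz_1\big)-(1-t)V(z_0)-tV(z_1)$$
is positive on $(0,1)$.

By Fubini's theorem, there is an $x$ for which $e^{-u}$ is integrable, where $u(\tau)=V(x+\tau v)$.
So $u$ has a net fall over some interval and a net rise over another.
Divide these intervals into steps of length $k^{-1/2}$.
By continuity, there is a $c_0>0$ such that, for all large $k$, some $\tau_0$ and $\tau_1$ satisfy
\begin{equation}\label{eq:steps}
\begin{aligned}
u(\tau_1-k^{-1/2})-u(\tau_1)&\ge c_0k^{-1/2},\\
u(\tau_0-k^{-1/2})-u(\tau_0)&\le0.
\end{aligned}
\end{equation}

Fix such a $k$.
For $t\in[0,1]$, consider the segment with $k$ blocks equal to $x+((1-t)\tau_0+t\tau_1)v$, followed by $k'$ blocks equal to $(1-t)z_0+tz_1$.
Let $q=0$ and $q'=v^{(k)}$.
After absorbing a linear term into $\lambda$, the densities of $T_q$ and $T_{q'}$ are proportional to
$$e^{\lambda t-k'\psi(t)-w(t)}\qquad\text{and}\qquad e^{\lambda t-k'\psi(t)-\tilde w(t)},$$
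where $w$ and $\tilde w$ are continuous and do not depend on $k'$.
Given $\eta\in(0,1)$, use the intermediate value theorem to choose $\lambda$, for each $k'$, so that $\Prob(T_q>\frac12)=1-\eta$.

As $k'\to\infty$, the law of $T_q$ concentrates at $0$ and $1$.
Indeed, given $\theta\in(0,\frac12)$, take $\beta>0$ with $\psi\ge2\beta$ on $[\theta,1-\theta]$.
Take $\theta'\in(0,\theta)$ with $\psi\le\beta$ on $[0,\theta']$ and on $[1-\theta',1]$.
On one of these two intervals, $\lambda t$ is at least as large as anywhere on $[\theta,1-\theta]$.
Hence $\Prob(\theta\le T_q\le1-\theta)=O(e^{-k'\beta})$, uniformly in $\lambda$.

So $T_q$ converges weakly to the law with masses $\eta$ at $0$ and $1-\eta$ at $1$.
The law of $T_{q'}$ is obtained from that of $T_q$ by reweighting with the continuous function $e^{w-\tilde w}$.
By (\ref{eq:steps}), this multiplies the limiting odds of $1$ against $0$ by at most $e^{-c_0\sqrt k}$.
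Using the event $\{t>\frac12\}$ and Lemma~\ref{lm:segment}, we conclude that
$$\delta_\epsilon^k(v)\ge1-\eta-\eta^{-1}e^{\epsilon-c_0\sqrt k}.$$
Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
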